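# Computational Lower Bounds for Simultaneous Blind Separation of Mixtures With Arbitrary Rank

Claude

*Autonomous unpublished manuscript*

**Abstract**—A linear mixture whose matrix lacks full column rank can often be split into independent signals, each made of its own group of sources. This paper gives worst-case lower bounds for finding such signals. For a known mixing matrix of rank $n$ and any fixed $\varepsilon>0$, it is NP-hard to distinguish mixtures that split into at least $n^{1-\varepsilon}$ signals from mixtures that have no two independent outputs. Under the exponential time hypothesis (ETH), polynomial time is insufficient even with $n/(\log n)^{1+\varepsilon}$ in place of $n^{1-\varepsilon}$. An algorithm for known matrices shows that these bounds are nearly tight. Deciding whether an optimal partition exists is coNP-hard, and counting maximum partitions is #P-hard. The difficulty persists at limited precision. Unless NP $\subseteq$ BPP, no polynomial-time method can always find two outputs with crosstalk below $n^{-3}$, even if all mixing coefficients lie in $\{0,\pm1,\pm2\}$ and $n^{1-\varepsilon}$ exactly independent outputs exist. Under randomized ETH, for any fixed number of independent outputs, even a sufficiently small constant crosstalk cannot be guaranteed, for well-conditioned mixtures with $O(n)$ sources.

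**Index Terms**—Blind source separation, computational complexity, cumulants, ill-conditioned case, maximum partition, stable phase retrieval.

## I. INTRODUCTION

Blind source separation seeks independent signals hidden in a set of sensor readings. We study the instantaneous model

$$x=As, \tag{1}$$

where $s$ consists of $m$ independent non-Gaussian sources with zero mean and unit variance, and $A$ is a real $n\times m$ matrix. Redundant sensors can be discarded, so we take $\operatorname{rank}A=n$. An *output* is a signal

$$y=u^Tx=(A^Tu)^Ts,\qquad u\neq0. \tag{2}$$

When $m>n$, which is called the ill-conditioned case, the sources cannot all be recovered individually. It may still be possible to find outputs that involve disjoint groups of sources.

Cao and Liu [2] characterized when this can be done, and Li and Wang [3] extracted such outputs sequentially. Liu, Hu, and Zhang [1] treated the simultaneous problem. They asked for a partition of the sources into as many groups as possible, gave a sufficient condition for this maximum partition to be unique, and proposed a procedure for counting maximum partitions. For sources whose kurtoses have a common sign, they also gave a fourth-order cumulant cost whose local minima with nonzero outputs are all global. It is natural to ask whether these results can be strengthened to an efficient method that always finds a maximum partition, or at least a useful part of one. We show that, under standard complexity assumptions, even two outputs cannot be guaranteed.

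The closest earlier lower bounds use different language. Two independent outputs exist exactly when the column matroid of $A$ has two disjoint cocircuits. Bernáth and Király [4, Cor. 12], building on Khachiyan [5], proved that deciding this is NP-complete. Their reduction uses exponentially large integers and gives no inverse-polynomial error margin. Packing many disjoint cocircuits is hard to approximate already for cuts in graphs [6], but there two disjoint cuts are trivial to find whenever they exist. Finally, the absence of two independent outputs is the complement property, which characterizes real phase retrieval [7]. Quantitative versions of it characterize stable phase retrieval [8], [9].

We go beyond these results in two directions. First, finding two outputs remains hard when nearly $n$ of them exist, and we determine the exponent of the required time up to a logarithmic factor under ETH. Second, the problem remains hard with bounded integer coefficients and an inverse-polynomial or constant error margin, under the assumptions stated in the abstract. We know of no earlier hardness result for the complement property with either margin.

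Section II gives the definitions and the lower bounds for maximum partitions. Section III gives a nearly matching algorithm. Section IV treats approximate separation and cumulant cost functions. Section V works out an example, and Section VI concludes. The two longer proofs are in the Appendix.

## II. HARDNESS OF MAXIMUM AND OPTIMAL PARTITIONS

We identify an output with its vector $u$ and call $A^Tu$ its *coefficient vector*. The Euclidean norm is $\|\cdot\|$, and $\|\cdot\|_\infty$ is the largest modulus of an entry.

*Definition 1:* Outputs are *separated* if their coefficient vectors have pairwise disjoint supports. The largest number of separated outputs is denoted by $p(A)$.

By the Darmois–Skitovich theorem, outputs are separated if and only if they are independent.

*Definition 2:* Suppose that $A$ has no zero column. If the supports of some separated outputs cover all $m$ sources, these supports form a *partition*. A partition with the largest possible number $p^*(A)$ of blocks is a *maximum partition*. It is *optimal* if it is the only maximum partition.

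Equivalently, in a partition no column of $A$ lies in the span of the columns of the other blocks, as in [1, Def. 2]. We allow the partition with one block, so $1\le p^*(A)\le p(A)\le n$.

ETH asserts that, for some $c>0$, 3-SAT with $\nu$ variables cannot be solved in time $O(2^{c\nu})$. Randomized ETH asserts the same for bounded-error algorithms.

An instance of Subset Sum consists of positive integers $w_1,\dots,w_t,W$, with $t\ge2$. A solution is a set $S$ with $\sum_{r\in S}w_r=W$.

**Theorem 1:** Given a Subset Sum instance and an integer $p\ge2$, one can construct, in time polynomial in $p$ and the input length, an integer matrix $A$ of rank $n=pt$ with $m\le n^2$ nonzero columns and the following properties.

1. If there is no solution, then $p(A)=1$.
2. Otherwise $p(A)=p^*(A)=p$, and the maximum partitions are in bijection with the solutions.

*Proof:* Put

$$M=1+W+\sum_rw_r,\qquad \alpha_r=3^rM,\qquad \beta_r=\alpha_r+w_r,\qquad \sigma=W+\sum_r\alpha_r .$$

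The $2t$ nodes $\alpha_r,\beta_r$ are positive and distinct. Let $V$ be the $t$-dimensional space of polynomials with basis

$$1,\ T,\ \dots,\ T^{t-2},\ T^t-\sigma T^{t-1}.$$

A polynomial of degree $t$ belongs to $V$ exactly when its roots sum to $\sigma$. This way of encoding a sum is familiar from degeneracy testing [5], [10].

Identify $u\in\mathbb R^{pt}$ with $(f_1,\dots,f_p)\in V^p$, and call $f_i$ its $i$th *slot*. The columns of $A$ are the linear forms

$$f_i(-h),\qquad 1\le i\le p,\quad 1\le h\le 2t+1, \tag{3}$$

$$f_i(\alpha_r)+f_j(\beta_r),\qquad i\ne j,\quad 1\le r\le t. \tag{4}$$

There are $p(2t+1)+p(p-1)t\le n^2$ of them. None is zero, since $1\in V$, and the forms (3) already have rank $n$.

Let $u=(f_i)$ and $v=(g_i)$ be separated. By (3), each product $f_ig_i$ has $2t+1$ roots, so it is zero. Thus no slot is used by both outputs. Choose $i,j$ with $f_i\ne0$ and $g_j\ne0$. Then $i\ne j$ and $f_j=g_i=0$. The columns (4) indexed by $(i,j,r)$ and $(j,i,r)$ give

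$$f_i(\alpha_r)g_j(\beta_r)=0,\qquad f_i(\beta_r)g_j(\alpha_r)=0,\qquad 1\le r\le t. \tag{5}$$

Each root of $f_i$ or of $g_j$ accounts for at most one of these $2t$ equations. Hence both polynomials have degree $t$ and have $t$ distinct roots among the nodes.

Let $\mu_r\in\{0,1,2\}$ count the roots of $f_i$ in $\{\alpha_r,\beta_r\}$, and let $S=\{r:f_i(\beta_r)=0\}$. Since the roots sum to $\sigma$,

$$M\sum_r\mu_r3^r+\sum_{r\in S}w_r=M\sum_r3^r+W.$$

Taking remainders modulo $M$ shows that $S$ is a solution, which proves part 1. Uniqueness of ternary expansions then gives $\mu_r=1$ for all $r$. Therefore $f_i$ is a multiple of

$$P_S(T)=\prod_{r\in S}(T-\beta_r)\prod_{r\notin S}(T-\alpha_r).$$

By (5), so is $g_j$.

Conversely, let $S$ be a solution, so that $P_S\in V$. Let $u_i$ have $P_S$ in slot $i$ and zero elsewhere. A column (3) with index $i$ is nonzero on $u_i$ alone. The column $(i,j,r)$ of (4) is nonzero on $u_i$ alone if $r\in S$, and on $u_j$ alone otherwise. We obtain a partition with $p$ blocks, from which $S$ can be read off.

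Separated outputs use different slots, so there are at most $p$ of them. If there are exactly $p$, each uses one slot, and the argument above shows that these slots contain multiples of a single $P_S$. Thus every maximum partition comes from a solution. ∎

Call the following promise problem the *gap problem*: given a rational matrix $A$ and an integer $p\ge2$, distinguish $p^*(A)\ge p$ from $p(A)=1$.

**Corollary 1:** Fix $0<\varepsilon<1$.

1. The gap problem is NP-hard for $p\ge n^{1-\varepsilon}$.
2. Under ETH, it cannot be solved in that range in time $2^{o(n/p)}$ times a polynomial in the input length.
3. Under ETH, it cannot be solved in polynomial time for $p\ge n/(\log_2n)^{1+\varepsilon}$.

*Proof:* Take $p=t^{\lceil1/\varepsilon\rceil}$ in Theorem 1. Then $n/p=t\le n^\varepsilon$, which gives part 1.

By the sparsification lemma [11] and the textbook reduction from 3-SAT [12], ETH excludes time $2^{o(t)}$ for Subset Sum with $O(t)$-bit numbers. This gives part 2.

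For part 3 we may assume that $\varepsilon$ is rational. Take $\log_2p=\lceil t^{1/(1+\varepsilon)}\rceil$. Then $n/p=t\le(\log_2n)^{1+\varepsilon}$, and $A$ is constructed in time $2^{o(t)}$. ∎

**Corollary 2:** Deciding whether a given integer matrix has an optimal partition is coNP-hard. Counting its maximum partitions is #P-hard.

*Proof:* Suppose that a Subset Sum instance has $J$ solutions. Add two items of weight $M=1+W+\sum_rw_r$, and replace $W$ by $W+M$. The new instance has $2J$ solutions. Its matrix from Theorem 1 has one maximum partition if $J=0$, and $2J$ otherwise. Deciding whether $J=0$ is coNP-hard. Computing $J$ is #P-hard, since the reduction in [12] preserves the number of solutions. ∎

*Remark 1:* Unless P = NP, the sufficient condition for an optimal partition in [1, Th. 2] therefore cannot be replaced by a necessary and sufficient condition that is checkable in polynomial time.

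## III. A NEARLY MATCHING UPPER BOUND

The next algorithm takes $A$ as input, so it is not a blind method. Its purpose is to show that little room remains in Corollary 1. Its first step is borrowed from information set decoding [13].

**Theorem 2:** Given a rational matrix $A$ and an integer $p$ with $2\le p\le p(A)$, two separated outputs can be found in time $(6p)^{2n/p}$ times a polynomial in the input length.

*Proof:* After a change of basis, $A$ contains the identity matrix. Then $p$ separated outputs have disjoint supports as vectors of $\mathbb R^n$. The two smallest supports together contain at most $q=\lfloor2n/p\rfloor$ coordinates.

For every set $I$ of $q$ coordinates, start from the subspaces $U=U'=\mathbb R^I$ and search as follows.

*Step 1)* If $U$ or $U'$ is zero, abandon this branch.

*Step 2)* If every column of $A$ is orthogonal to $U$ or to $U'$, return nonzero vectors $u\in U$ and $v\in U'$.

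*Step 3)* Otherwise choose a column $a$ that is orthogonal to neither. Continue with both $(U\cap a^\perp,U')$ and $(U,U'\cap a^\perp)$.

Any returned pair is separated. A separated pair in $U\times U'$ survives in at least one branch of Step 3, so the search succeeds for some $I$.

Each branching lowers $\dim U+\dim U'$ by one. The total number of nodes is therefore at most

$$2\cdot4^q\binom nq\le 2\,(4en/q)^q\le2\,(6p)^{2n/p}.$$

Every subspace is defined by columns of $A$, so each node takes polynomial time. ∎

*Remark 2:* The search also solves the gap problem. Under ETH, the optimal exponent for that problem is thus $n/p$, up to a factor $O(\log p)$. The problem is polynomial when $p$ is a fixed fraction of $n$. For $p=n^{1-o(1)}$ the exponential factor is $2^{n^{o(1)}}$, so NP-hardness in that range would contradict ETH.

## IV. APPROXIMATE SEPARATION AND COST FUNCTIONS

The matrices in Theorem 1 have very large entries. That theorem leaves open whether approximate separation is easy when the coefficients are moderate, which is the relevant question for a method that estimates cumulants from data.

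*Definition 3:* For outputs $u,v$, let $c=A^Tu/\|A^Tu\|$ and $c'=A^Tv/\|A^Tv\|$. Their *crosstalk* is

$$\chi(u,v)=\sum_{l=1}^m\min\{c_l^2,\,c_l'^2\}. \tag{6}$$

Its minimum over all pairs of outputs is denoted by $\chi(A)$.

Crosstalk is the fraction of power that the two outputs have in common. It lies in $[0,1]$ and vanishes exactly for separated outputs.

Let $\mathcal A$ be the class of $n\times m$ matrices that have entries in $\{0,\pm1,\pm2\}$, satisfy $m\le n^3$, and contain the $n\times n$ identity as a submatrix. Their singular values lie between $1$ and $2n^2$.

**Theorem 3:** Fix $0<\varepsilon<1$. Unless NP $\subseteq$ BPP, no randomized polynomial-time algorithm, given $A\in\mathcal A$, distinguishes

$$p(A)\ge n^{1-\varepsilon}\qquad\text{from}\qquad\chi(A)\ge n^{-3}.$$

*Proof:* See the Appendix.

**Theorem 4:** Assume randomized ETH. There is an absolute constant $C$ such that, for every fixed $p\ge2$, no randomized polynomial-time algorithm distinguishes

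$$p(A)\ge p\qquad\text{from}\qquad\chi(A)\ge p^{-C}.$$

This holds even for integer matrices for which the moduli of the entries, the ratio $m/n$, and the ratio of the largest to the smallest singular value are all at most $p^C$.

*Proof:* See the Appendix.

In these two theorems the separated outputs need not cover all the sources. The statements concern $p(A)$, and we do not claim them for $p^*(A)$.

We now turn to cost functions. Suppose that the source kurtoses $\kappa_l$ have a common sign and that $|\kappa_l|\ge\kappa$. For $y=u^Tx$ and $y'=v^Tx$, multilinearity of cumulants and the Cauchy–Schwarz inequality give

$$\Gamma(u,v):=\frac{|\operatorname{Cum}(y,y,y',y')|}{E[y^2]\,E[y'^2]}=\sum_l|\kappa_l|c_l^2c_l'^2\ \ge\ \frac{\kappa}{m}\,\chi(u,v)^2. \tag{7}$$

By an *efficient blind method* we mean a randomized algorithm that receives $n$, $m$, and independent samples of $x$, runs in time polynomial in $m$, and returns two nonzero rational vectors $u,v$.

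**Corollary 3:** Let all sources be uniformly distributed on $\{-1,1\}$, and fix $0<\varepsilon<1$ and $p\ge2$.

1. Unless NP $\subseteq$ BPP, no efficient blind method achieves $\chi(u,v)<n^{-3}$ with probability at least $2/3$ on every $A\in\mathcal A$ with $p(A)\ge n^{1-\varepsilon}$. The same holds for the goal $\Gamma(u,v)<n^{-9}$.
2. Under randomized ETH, no efficient blind method achieves $\chi(u,v)<p^{-C}$ with probability at least $2/3$ on every matrix of the class in Theorem 4 with $p(A)\ge p$.

*Proof:* Given $A$, generate the samples, run the method, and evaluate (6) exactly. Accept if the value is below the stated threshold. This solves the problem in Theorem 3 or Theorem 4, respectively. By (7) with $\kappa=2$ and $m\le n^3$, the inequality $\Gamma<n^{-9}$ implies $\chi<n^{-3}$. ∎

*Remark 3:* These sources are all sub-Gaussian, as [1, Th. 4] requires. There is no conflict with that theorem. It describes the local minima at which the outputs are nonzero, and does not assert that descent reaches one quickly. Corollary 3 excludes such a guarantee, at the stated accuracies, for every choice of cost function and optimizer.

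*Remark 4:* The obstacle is computation rather than lack of data. For $A\in\mathcal A$ and binary sources, $|x_i|\le2m$ and $AA^T\succeq I$. By Hoeffding's inequality, polynomially many samples give all second and fourth moments of $x$ to any inverse-polynomial accuracy. They therefore give $\Gamma$ to such accuracy uniformly in $u,v$, and exhaustive minimization attains the goals in part 1.

*Remark 5:* If $p(A)\ge2$, the columns of $A$ fail to do phase retrieval. If $\chi(A)\ge\delta>0$, then [9, Th. 3.4] gives

$$\min_\pm\|f\pm g\|\le2\delta^{-1/2}\,\big\||f|-|g|\big\|$$

for all $f,g$ in the row space of $A$. Take $p=2$ in Theorem 4. Under randomized ETH, frames that fail phase retrieval cannot be efficiently distinguished from frames that do it with an absolute stability constant. This holds even at bounded redundancy and bounded condition number.

## V. AN ILLUSTRATIVE EXAMPLE

*Example 1:* Apply Theorem 1 with $(w_1,w_2)=(1,2)$, $W=1$, and $p=2$. The nodes are $(\alpha_1,\beta_1)=(15,16)$ and $(\alpha_2,\beta_2)=(45,47)$, and $\sigma=61$. There are four sensors and fourteen sources.

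The ten columns (3) are $(1,g,0,0)^T$ and $(0,0,1,g)^T$ for $g\in\{62,126,192,260,330\}$. The columns (4) form the matrix

$$\begin{pmatrix}1&1&1&1\\-690&-720&-720&-658\\1&1&1&1\\-720&-658&-690&-720\end{pmatrix}.$$

The only solution is $S=\{1\}$, for which $P_S=T^2-61T+720$. It gives $u_1=(720,1,0,0)^T$ and $u_2=(0,0,720,1)^T$. Their coefficients on the four displayed columns are $(30,0,0,62)$ and $(0,62,30,0)$. The mixture thus has an optimal partition into two groups of seven sources, and the assignment of the last four sources encodes $S$.

## VI. CONCLUSION

The results of [1] cannot be upgraded to a polynomial-time guarantee for arbitrary mixtures under standard complexity assumptions. Two independent outputs are hard to find even when $n^{1-\varepsilon}$ of them exist, and this remains true with small integer coefficients and inverse-polynomial accuracy. For a fixed number of outputs, a small constant accuracy is already hard under randomized ETH. All these bounds concern worst-case matrices.

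Three questions remain open. The first is whether the factor $\log p$ in the exponent of Theorem 2 is necessary. The second is whether Theorem 3 has a deterministic reduction. The third is whether the crosstalk threshold in Theorem 4 can be made independent of $p$.

## APPENDIX
## PROOFS OF THEOREMS 3 AND 4

For $\phi\in\mathbb R^D$, let $\mathcal E\phi$ be the list of all entries $\phi_i$ and all sums $\phi_i+\phi_j$ with $i<j$.

**Lemma 1:** We have $\|\mathcal E\phi\|^2\le2D\|\phi\|^2$. If $\|\phi\|_\infty\ge\mu$ and $\|\psi\|_\infty\ge\mu$, where $\mu>0$, then at some position both $\mathcal E\phi$ and $\mathcal E\psi$ have modulus at least $\mu/2$.

*Proof:* The first claim follows from $(\phi_i+\phi_j)^2\le2\phi_i^2+2\phi_j^2$. For the second, choose $i,j$ with $|\phi_i|\ge\mu$ and $|\psi_j|\ge\mu$. If $|\psi_i|\ge\mu/2$, use entry $i$. If $|\phi_j|\ge\mu/2$, use entry $j$. Otherwise $i\ne j$, and the sum of these two entries works. ∎

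We specify a mixing matrix by a list of linear maps $\Phi$ on $\mathbb R^n$, called *cells*, and set

$$A^Tu=(\mathcal E\Phi u)_\Phi. \tag{8}$$

Zero columns affect neither $p(A)$ nor $\chi(A)$ and may be deleted. Our cells will have coefficients in $\{0,\pm1\}$, so $A$ will have entries in $\{0,\pm1,\pm2\}$. Two outputs are separated if every cell vanishes on at least one of them. By Lemma 1, each cell that is large on both outputs supplies a source that is large in both.

The next lemma converts a counting threshold into a linear condition with a margin. Using a block of $b$ rows for each item is what permits a union bound over all sets of items, even when the threshold must be exact.

**Lemma 2:** There are an integer $C_0\ge1$ and a rational $c_0\in(0,1]$ with the following property. Let $N,b,k,\tau$ be positive integers with $\tau\le N$ and $\Delta:=\tau b-k\ge C_0N$. Let $G_1,\dots,G_N$ be $b\times k$ matrices whose entries are independent uniform signs. With probability at least $0.99$, every $z\in\mathbb R^k$ satisfies

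$$\|G_iz\|_\infty\ge\frac{c_0\Delta}{\tau b}\|z\|\quad\text{for all but at most }\tau-1\text{ indices }i, \tag{9}$$

$$\sum_i\|G_iz\|^2\le C_0Nb\,\|z\|^2. \tag{10}$$

*Proof:* Rudelson and Vershynin [14, Th. 1.1] prove that an $R\times k$ random sign matrix $G$, with $R\ge k$, satisfies

$$\Pr\Big[\sigma_{\min}(G)\le\theta\big(\sqrt R-\sqrt{k-1}\big)\Big]\le(C_1\theta)^{R-k+1}+e^{-c_1R}$$

for all $\theta>0$, where $C_1,c_1>0$ are absolute constants. Fix a rational $\theta\le1$ with $C_1\theta\le e^{-c_1}$.

Apply this bound to each stack of $\tau$ of the matrices $G_i$. Except with probability $2^{N+1}e^{-c_1\Delta}$, every such stack has smallest singular value at least $\theta\Delta/(2\sqrt{\tau b})$. Its product with $z$ then has an entry of modulus at least $\theta\Delta\|z\|/(2\tau b)$. Hence no $\tau$ indices can all violate the inequality in (9), with $c_0=\theta/2$.

Inequality (10) is the standard norm bound [14, Prop. 2.3] for the stack of all $N$ matrices. For large $C_0$, each of the two failure probabilities is at most $0.005$. ∎

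### Proof of Theorem 3

We reduce from Clique, using the edge–vertex counting argument known from the balanced biclique problem [15]. Let the graph have $N$ vertices and $L$ edges. Let $h$ be the required clique size, and put $H=\binom h2$. We may assume $2\le h<N$ and $H\le L$.

*Construction.* Put

$$b=1+C_0(L+N),\qquad k_1=(L-H)b+1,\qquad k_2=hb+1,\qquad\gamma=\frac{c_0}{2(L+N)}.$$

Draw a $b\times k_1$ sign matrix $G_e$ for each edge $e$, and a $b\times k_2$ sign matrix $G'_\xi$ for each vertex $\xi$. Apply Lemma 2 with $\tau=L-H+1$ and with $\tau=h+1$, respectively. In both cases $\Delta=b-1$. With probability at least $0.98$, the following hold for all $z,z'$ of norm at least one.

- (a) At least $H$ edges satisfy $\|G_ez\|_\infty\ge\gamma$.
- (b) At most $h$ vertices satisfy $\|G'_\xi z'\|_\infty<\gamma$.

Let $k=k_1k_2$ and $n=pk$, where $p$ is chosen below. Write $u=(Z_1,\dots,Z_p)$, with each $Z_i$ a $k_1\times k_2$ matrix. Define $A$ by (8), with the cells

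$$\Phi_iu=Z_i,\qquad \Phi_{i,j,e,\xi}\,u=(G_eZ_i,\ G'_\xi Z_j^T)\quad(i\ne j,\ \xi\in e).$$

The cells $\Phi_i$ put the identity into $A$. The number of columns satisfies $m\le p^2K$, where $K=k^2+2Lb^2(k_1+k_2)^2$. Choose

$$p=\max\big\{k^{\lceil1/\varepsilon\rceil},\ \lceil16k^2K/\gamma^2\rceil\big\}.$$

The construction takes polynomial time. Moreover $m\le p^3$, so $A\in\mathcal A$, and $p\ge n^{1-\varepsilon}$.

*The graph has an $h$-clique $Q$.* Since $(L-H)b<k_1$, some $z\ne0$ satisfies $G_ez=0$ for all edges not inside $Q$. Since $hb<k_2$, some $z'\ne0$ satisfies $G'_\xi z'=0$ for all $\xi\in Q$. Thus, whenever $\xi\in e$, at least one of $G_ez$ and $G'_\xi z'$ is zero.

Let $u_i$ have $zz'^T$ in slot $i$ and zero elsewhere. The cell $\Phi_i$ is nonzero on $u_i$ alone. The cell $\Phi_{i,j,e,\xi}$ can be nonzero only on $u_i$, which requires $G_ez\neq0$, or on $u_j$, which requires $G'_\xi z'\ne0$. These cannot both occur. Hence $u_1,\dots,u_p$ are separated.

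*The graph has no $h$-clique.* Assume (a) and (b). Take any outputs $u=(Z_i)$ and $v=(Y_i)$, scaled so that $\|u\|_\infty=\|v\|_\infty=1$. Choose $i,j$ with $\|Z_i\|_\infty=\|Y_j\|_\infty=1$. We claim that some cell $\Phi$ satisfies

$$\|\Phi u\|_\infty\ge\gamma\quad\text{and}\quad\|\Phi v\|_\infty\ge\gamma.$$

If $i=j$, take $\Phi_i$. Otherwise choose a column $z$ of $Z_i$ and a column $z'$ of $Y_j^T$, both of norm at least one. The $H$ edges given by (a) have at least $h+1$ endpoints, since there is no $h$-clique. By (b), one of these edges $e$ has an endpoint $\xi$ with $\|G'_\xi z'\|_\infty\ge\gamma$. The cell $\Phi_{i,j,e,\xi}$ proves the claim.

By Lemma 1, some source has a coefficient of modulus at least $\gamma/2$ in both outputs. Every coefficient of either output has modulus at most $2k$. Therefore

$$\chi(u,v)\ge\frac{\gamma^2/4}{4k^2m}\ge\frac{\gamma^2}{16k^2Kp^2}\ge p^{-3}\ge n^{-3}.$$

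A distinguishing algorithm would thus put Clique in BPP. ∎

### Proof of Theorem 4

We replace Clique by Khot's quasi-random PCP, in the following form.

**Lemma 3** (Khot [16]): There are an integer $d\ge2$ and a randomized reduction, with error probability at most $0.1$ and running time $2^{O(\sqrt\nu)}$, that maps a 3-SAT formula with $\nu$ variables to a list of $L$ tuples of length $d$ from a set of $N$ points. The number $N$ is even, and every point occurs $dL/N$ times. With $\rho=2^{-d}$, the following hold.

- If the formula is satisfiable, some set of $N/2$ points contains at least $7\rho L/4$ tuples.
- Otherwise every set of $N/2$ points contains at most $5\rho L/4$ tuples.

The fractions proved in [16] are $(1-O(1/d))2^{1-d}$ and $2^{-d}+2^{-20d}$, with running time exponential in an arbitrarily small fixed power of the formula size. Lemma 3 is the case of a small power and a large fixed $d$.

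We first prove the theorem for $p=2$. By repeating the list, we may assume that $\rho L/4$ is an integer. Define the constants

$$\eta=\frac{\rho}{8d},\qquad b=\lceil2C_0/\eta\rceil,\qquad\gamma=\frac{c_0\eta}2,$$

and the dimensions

$$k_1=(1-7\rho/4)Lb+1,\qquad k_2=Nb/2+1.$$

Both dimensions are at most $dLb$, since $N\le dL$. Draw four families of sign matrices, each matrix having $b$ rows.

| Family | Number of matrices | Columns | Threshold $\tau$ |
|---|---|---|---|
| $G_q$, one per tuple | $L$ | $k_1$ | $(1-3\rho/2)L$ |
| $G'_\xi$, one per point | $N$ | $k_2$ | $\lceil(1/2+\eta)N\rceil$ |
| $F_i$ | $6dL$ | $k_1$ | $2dL$ |
| $F'_i$ | $6dL$ | $k_2$ | $2dL$ |

In each family, $\Delta$ is at least $\eta b/2$ times the number of matrices. Lemma 2 therefore applies, and the factor in (9) is at least $\gamma$. Its conclusions hold for all four families with probability at least $0.96$. Assume that they do.

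Let $n=k_1+k_2$ and write $u=(z,z')\in\mathbb R^{k_1}\times\mathbb R^{k_2}$. Define $A$ by (8), with the cells

$$F_iz,\qquad F'_iz',\qquad (G_qz,\ G'_{q_j}z'),$$

where $1\le i\le6dL$, the tuple $q=(q_1,\dots,q_d)$ runs through the list, and $1\le j\le d$.

*Size and conditioning.* There are $13dL$ cells, each of dimension at most $2b$, and $n\ge Lb/2$. Hence $m=O(n)$. For a unit vector $u$, inequality (10) and the equal frequencies of the points give $\sum_\Phi\|\Phi u\|^2\le7C_0dLb$. By Lemma 1,

$$\|A^Tu\|^2\le28C_0dLb^2. \tag{11}$$

One of $z,z'$ has norm at least $1/2$. Applying (9) to the corresponding family $F$ or $F'$ gives $\|A^Tu\|^2\ge4dL(\gamma/2)^2$. Thus $A$ has rank $n$, and its singular values are within a constant factor of one another.

*The formula is satisfiable.* Let $\Pi$ be the set of $N/2$ points given by Lemma 3. Counting equations gives $z\ne0$ with $G_qz=0$ for all tuples not inside $\Pi$. It also gives $z'\ne0$ with $G'_\xi z'=0$ for all $\xi\in\Pi$. Every cell vanishes on $(z,0)$ or on $(0,z')$, so $p(A)\ge2$.

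*The formula is unsatisfiable.* Let $u=(z,z')$ and $v=(w,w')$ be unit vectors. Call a cell *shared* if $\|\Phi u\|_\infty$ and $\|\Phi v\|_\infty$ are both at least $\gamma/2$. We claim that at least $\rho L/8$ cells are shared.

Suppose first that $\|z\|,\|w\|\ge1/2$. By (9), each of these vectors fails the bound $\gamma/2$ for fewer than $2dL$ of the $6dL$ matrices $F_i$. So at least $2dL$ cells are shared. The same argument applies if $\|z'\|,\|w'\|\ge1/2$.

In the remaining case, exchanging $u$ and $v$ if necessary, we have $\|z\|,\|w'\|\ge1/2$. By (9), the set

$$X=\{\xi:\|G'_\xi w'\|_\infty<\gamma/2\}$$

has fewer than $(1/2+\eta)N$ points. It is covered by a set of $N/2$ points and at most $\eta N$ further points. Each further point occurs in at most $dL/N$ tuples. The number of tuples inside $X$ is therefore at most

$$(5\rho/4+d\eta)L=11\rho L/8.$$

On the other hand, (9) gives at least $12\rho L/8$ tuples with $\|G_qz\|_\infty\ge\gamma/2$. At least $\rho L/8$ of them have a point outside $X$, and each of these gives a shared cell. This proves the claim.

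By Lemma 1, each shared cell supplies a source whose coefficients in both outputs have modulus at least $\gamma/4$. Together with (11), this gives

$$\chi(A)\ge\delta:=\frac{(\rho/8)(\gamma/4)^2}{28C_0db^2},$$

which is an absolute constant.

*General $p$.* We take Kronecker powers, as is done for intersecting codes [17]. Products of separated outputs are separated, so $p(A\otimes A')\ge p(A)p(A')$. We also need

$$\chi(A\otimes A')\ge\chi(A)\chi(A'). \tag{12}$$

Write two unit coefficient vectors of $A\otimes A'$ as matrices $P,Q$, with rows $P_l,Q_l$. Their nonzero rows are coefficient vectors of $A'$, and their nonzero columns are coefficient vectors of $A$.

Choose a column of $P$ with probability equal to its squared norm, and normalize it to obtain a unit vector $c$. Obtain $c'$ from $Q$ in the same way. Then $E[c_l^2]=\|P_l\|^2$ and $E[c_l'^2]=\|Q_l\|^2$. Consequently,

$$\begin{aligned}\sum_{l,l'}\min\{P_{ll'}^2,Q_{ll'}^2\}&\ge\chi(A')\sum_l\min\{\|P_l\|^2,\|Q_l\|^2\}\\&\ge\chi(A')\,E\sum_l\min\{c_l^2,c_l'^2\}\ \ge\ \chi(A')\chi(A).\end{aligned}$$

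This proves (12).

Now replace $A$ by its $r$th Kronecker power, where $r=\lceil\log_2p\rceil$. In the satisfiable case there are at least $p$ separated outputs. In the unsatisfiable case the crosstalk is at least $\delta^r$. The bounds on the entries, on $m/n$, and on the ratio of singular values are raised to the power $r$. Since $r\le2\log_2p$, all the bounds in the theorem hold with one absolute constant $C$.

For fixed $p$, the construction takes time $2^{O(\sqrt\nu)}$ and fails with probability at most $0.14$. A polynomial-time distinguishing algorithm would therefore contradict randomized ETH. ∎
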